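# No Analytic Decoupled Semidefinite Program Is Exact for All Separated Two-Dimensional Line Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decoupled atomic norm minimization (D-ANM) computes the atomic norm of an $N\times M$ array signal by a semidefinite program (SDP) whose variables describe the two frequency coordinates separately. Its guarantee requires all sources to be separated in the same coordinate, whereas the atomic norm needs only separation in the plane. This paper shows that no additional constraints can close this gap. If the auxiliary variables depend additively and real-analytically on the two coordinates, as one-level Toeplitz matrices do, and $N,M>60$, then an SDP of any size is inexact on some separated signal with nine sources. We also determine the order of the unavoidable loss. For at most $L\le(\min\{N,M\}/20)^2$ separated sources and size $r\ge16\max\{N,M\}^{14}$, the best worst-case approximation ratio of a decoupled SDP is $\Theta(1+L^{1/4}/\sqrt{\ln r})$. The lower bound on this ratio holds for every $r\ge2$ and needs no analyticity. All results concern noise-free, fully observed signals.

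## I. Introduction

Two-dimensional (2-D) line spectrum estimation recovers a few planar sinusoids from their sum on a rectangular array. Atomic norm minimization (ANM) does this without a frequency grid when the sources are separated [2], [3]. In two dimensions, it is enough that each pair of sources be far apart in some coordinate, which may vary from pair to pair [2], [4]. The usual SDP formulations use a two-level Toeplitz matrix of order at least $NM$ [4], [5].

Zhang, Wang and Tian [1] replace that matrix by two one-level Toeplitz matrices and obtain an SDP of size $N+M$; see also [7]. Using the multiple measurement vector (MMV) theory of [6], they prove exactness when one fixed coordinate separates every pair of sources. They point out that this is stronger than the condition for vectorized ANM [1, Section VI-B]. One might hope to remove the restriction by keeping the decoupled variables and adding constraints.

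Other work on small SDPs for line spectra treats positive amplitudes [8] or builds explicit sum-of-squares certificates [9]. Lower bounds for semidefinite lifts [10] are known for combinatorial polytopes [11] and under symmetry assumptions [12], and some convex sets have no such lift [13]. These results do not decide the present question. Exactness is required here only on separated signals, and without decoupling it can be achieved at polynomial size (Proposition III.1).

The purpose of this paper is to find the limits of the entire class of decoupled SDPs. We prove that analytic decoupled SDPs are never exact on all separated nine-source signals. We then give matching bounds, up to absolute constants, on the trade-off between size and approximation ratio in the range stated in the abstract. Finally, for variables of the same bandwidth as those in [1], we show that the separation condition of [1] can be weakened by at most a factor of order $\ln r$.

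Several ingredients are classical. For D-ANM itself, the exponent $1/4$ comes from Littlewood's inequality [15] and the row–column splitting used for Schur multipliers [16]. What is new is the lower bound for arbitrary constraints and its sharp dependence on their size. Polynomial identities on the boundary are a familiar obstruction to descriptions by linear matrix inequalities (LMIs) without auxiliary variables [14]. Our rank argument is in that spirit. We also use a matrix Rademacher inequality [17] and the hashing scheme of [18].

Section II gives the signal model, and Section III defines decoupled relaxations. Section IV states the lower bounds. Section V constructs a relaxation that attains the optimal ratio. Section VI discusses resolution and complexity, and Section VII concludes. Proofs are in the appendices.

## II. Signal Model and Problem Statement

Let $\mathbf a_N(x)=(e^{2\pi\mathrm i ax})_{a=0}^{N-1}$ and $\mathbf A(\mathbf f)=\mathbf a_N(x)\mathbf a_M^{\mathrm H}(y)$ for $\mathbf f=(x,y)$. Frequencies are taken modulo 1, and $|x-x'|$ denotes wrap-around distance. A signal with $L$ sources is
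$$
\mathbf X=\sum_{l=1}^L s_l\mathbf A(\mathbf f_l),\qquad \mathbf f_l=(x_l,y_l),\quad s_l\in\mathbb C\setminus\{0\}. \tag{1}
$$
The atomic norm $\|\mathbf X\|_{\mathcal A}$ is the infimum of $\sum_l|s_l|$ over all such decompositions.

**Definition II.1.** The signal (1) is *separated* if
$$
\max\{N|x_l-x_{l'}|,\;M|y_l-y_{l'}|\}\ge20\qquad\text{for all }l\ne l'. \tag{2}
$$

This is the separation condition of vectorized ANM with a larger constant. Failure under (2) therefore implies failure under the usual condition. We ask whether a decoupled SDP can compute $\|\mathbf X\|_{\mathcal A}$ on all separated signals and, if it cannot, how close it can come.

## III. Semidefinite Relaxations of the Atomic Norm

### A. General Relaxations

**Definition III.1.** A *relaxation of size $r$* consists of:

- a real-linear map $\mathcal L$ from $\mathbb C^{N\times M}\times\mathbb R^p$ to the Hermitian $r\times r$ matrices, where $p$ is arbitrary;
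- a linear cost $c$ on $\mathbb R^p$;
- a *lift* $\mathbf w(\sigma,\mathbf f)\in\mathbb R^p$, defined for all $\mathbf f$ and all $|\sigma|=1$, such that
$$
\mathcal L(\sigma\mathbf A(\mathbf f),\mathbf w(\sigma,\mathbf f))\succeq0,\qquad c(\mathbf w(\sigma,\mathbf f))=1 .
$$

Its value is $\mathrm{SDP}(\mathbf X)=\inf\{c(\mathbf w):\mathcal L(\mathbf X,\mathbf w)\succeq0\}$. It is *exact* at $\mathbf X$ if $\mathrm{SDP}(\mathbf X)=\|\mathbf X\|_{\mathcal A}$.

Several LMIs or scalar inequalities count as one block-diagonal LMI. Adding lifts shows that $\mathrm{SDP}(\mathbf X)\le\|\mathbf X\|_{\mathcal A}$ for every $\mathbf X$. The following benchmark is proved in Appendix A.

**Proposition III.1.** Every separated signal satisfies $\|\mathbf X\|_{\mathcal A}=\sum_l|s_l|$. Moreover, one relaxation of size polynomial in $NM$, whose lift is a trigonometric polynomial, is exact on all separated signals.

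### B. Decoupled Relaxations

**Definition III.2.** A relaxation is *decoupled* if
$$
\mathbf w(\sigma,(x,y))=\mathbf w_1(\sigma,x)+\mathbf w_2(\sigma,y).
$$
It is *analytic* if $\mathbf w(1,\cdot)$ and $\mathbf w(-1,\cdot)$ are real-analytic on $\mathbb R^2$.

The constraints are unrestricted. They may couple every entry of $\mathbf X$ with every auxiliary variable.

The D-ANM program of [1] is
$$
\mathrm{SDP}_{\mathrm D}(\mathbf X)=\min\left\{\frac{\operatorname{tr}\mathbf T_x+\operatorname{tr}\mathbf T_y}{2\sqrt{NM}}:
\begin{pmatrix}\mathbf T_y&\mathbf X^{\mathrm H}\\ \mathbf X&\mathbf T_x\end{pmatrix}\succeq0\right\}, \tag{3}
$$
where $\mathbf T_x$ and $\mathbf T_y$ are Hermitian Toeplitz. It is analytic and decoupled, with lift
$$
\mathbf T_x=\sqrt{M/N}\,\mathbf a_N(x)\mathbf a_N^{\mathrm H}(x),\qquad
\mathbf T_y=\sqrt{N/M}\,\mathbf a_M(y)\mathbf a_M^{\mathrm H}(y).
$$
After normalization, the same is true of the nuclear norm and of the two MMV programs in [1, Section III-C]. One stays in this class when adding marginal moments of any order as variables, or any finite list of linear matrix inequalities that the lifts satisfy.

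## IV. Lower Bounds for Decoupled SDP

We proceed in three steps:

1. An analytic decoupled relaxation of any size fails on nine sources.
2. Using finitely many further projections of the frequency does not restore exactness.
3. Without any regularity assumption, a bounded approximation ratio requires size exponential in $\sqrt L$.

### A. Failure at Every Size

**Theorem IV.1.** Fix an analytic decoupled relaxation. For almost every $(x_1,x_2,x_3,y_1,y_2,y_3)$, and for all real amplitudes with $s_{ii}<0$ and $s_{ij}>0$ for $i\ne j$,
$$
\mathrm{SDP}\Big(\sum_{i,j=1}^3s_{ij}\mathbf A(x_i,y_j)\Big)<\sum_{i,j=1}^3|s_{ij}|. \tag{4}
$$
In particular, if $N,M>60$, the relaxation is inexact on a separated signal with nine sources. That signal can be chosen with nine distinct $x$-coordinates and nine distinct $y$-coordinates.

Since (4) holds on almost every grid, it holds on grids with spacings arbitrarily close to $1/3$. A larger array or a larger constant in (2) does not avoid it.

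The reason is that exactness forces one matrix to have smaller rank than another. Additivity of the lift rules this out on a very small grid. Ranks of analytic matrices are constant almost everywhere, so the obstruction extends to widely spaced grids.

### B. More Than Two Projections

Let $\mathbf b_1,\dots,\mathbf b_k\in\mathbb R^2$ be nonzero. A relaxation is *decoupled along these directions* if $\mathbf w=\sum_{i=1}^k\mathbf w_i$, where $\mathbf w_i(\sigma,\mathbf f+t\mathbf b_i)$ does not depend on $t$. For example, this allows additional Toeplitz matrices for the frequencies $x+y$ and $x-y$.

**Theorem IV.2.** Suppose $N$ and $M$ exceed a bound depending only on $\mathbf b_1,\dots,\mathbf b_k$. Then no analytic relaxation decoupled along these directions is exact on all separated signals with $(k+1)^k$ sources.

Both theorems are proved in Appendix B.

### C. Size of the Gap

**Theorem IV.3.** Fix a decoupled relaxation of size $r\ge2$, not necessarily analytic. For every $K\times K$ grid $\{(x_i,y_j)\}$ there are signs $\varepsilon_{ij}\in\{\pm1\}$ such that
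$$
\mathrm{SDP}\Big(\sum_{i,j}\varepsilon_{ij}\mathbf A(x_i,y_j)\Big)\le2K^{3/2}\sqrt{\ln r}. \tag{5}
$$

The proof is in Appendix C. On a separated grid the atomic norm of this signal is $K^2$. Exactness for all signs thus requires $r\ge e^{K/4}$, even if the grid is known when the SDP is designed.

## V. A Decoupled Relaxation Attaining the Bound

### A. Local Coefficients

Throughout this section $N,M\ge20$. Define
$$
D_n(t)=\left|\frac{\sin\pi nt}{n\sin\pi t}\right|\le\min\Big\{1,\frac1{2n|t|}\Big\}. \tag{6}
$$
Put $n=\lceil N/2\rceil$ and $m=\lceil M/2\rceil$. For $0\le i<n$ and $0\le j<m$, let
$$
\theta_i(x)=D_n(x-i/n)^2,\qquad \theta'_j(y)=D_m(y-j/m)^2 .
$$
These are nonnegative trigonometric polynomials of degrees $n-1$ and $m-1$, with $\sum_i\theta_i=\sum_j\theta'_j=1$. Since $2n-2\le N-1$ and $2m-2\le M-1$, there are vectors $\mathbf p_i,\mathbf q_j$ such that
$$
\mathbf p_i^{\mathrm H}\mathbf a_N(x)=e^{2\pi\mathrm i(n-1)x}\theta_i(x),\qquad
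\mathbf q_j^{\mathrm H}\mathbf a_M(y)=e^{2\pi\mathrm i(m-1)y}\theta'_j(y).
$$
Set $z_{ij}=\mathbf p_i^{\mathrm H}\mathbf X\mathbf q_j$. For $\mathbf X=\sigma\mathbf A(x,y)$ we have $|z_{ij}|=\theta_i(x)\theta'_j(y)$.

### B. Formulation

Let $q$ be the least power of two with $q\ge\max\{n,m\}$, so that $q\le\max\{N,M\}$. Let $d\le q$ be a power of two. Identify $\{0,\dots,q-1\}$ with the field $\mathbb F_q$, whose elements we write as bit strings. Let $\mathcal E$ consist of all sign vectors $e_j=\tau(h(j))g(j)$, where:

- $h(j)$ is the first $\log_2d$ bits of a polynomial in $j$ of degree at most one;
- $g(j)=\pm1$ is given by the first bit of a polynomial in $j$ of degree at most three;
- $\tau$ assigns a sign to each of the $d$ possible values of $h$.

Consider the linear program
$$
\begin{aligned}
\min_{\mathbf t,\mathbf t'}\quad&\tfrac12\Big(\sum_it_i+\sum_jt'_j\Big)\\
\text{s.t.}\quad&\sum_je_j\operatorname{Re}z_{ij}\le t_i,\quad \sum_je_j\operatorname{Im}z_{ij}\le t_i &&(\text{all }i,\ \mathbf e\in\mathcal E),\\
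&\sum_ie_i\operatorname{Re}z_{ij}\le t'_j,\quad \sum_ie_i\operatorname{Im}z_{ij}\le t'_j &&(\text{all }j,\ \mathbf e\in\mathcal E).
\end{aligned} \tag{7}
$$
It is an analytic decoupled relaxation with lift $t_i=\theta_i(x)$, $t'_j=\theta'_j(y)$. Since $|\mathcal E|\le q^62^d$, its size is at most $4q^72^d$.

**Theorem V.1.** For every separated signal with at most $L$ sources, the value $\mathrm{LP}(\mathbf X)$ of (7) and the value of (3) satisfy
$$
\|\mathbf X\|_{\mathcal A}\le140\sqrt{1+\sqrt L/d}\;\mathrm{LP}(\mathbf X),\qquad
\|\mathbf X\|_{\mathcal A}\le70L^{1/4}\,\mathrm{SDP}_{\mathrm D}(\mathbf X).
$$

The proof is in Appendix D.

### C. The Optimal Ratio

The *ratio* of a relaxation is the supremum of $\|\mathbf X\|_{\mathcal A}/\mathrm{SDP}(\mathbf X)$ over separated signals with between 1 and $L$ sources. It is taken to be infinite if one of these values is nonpositive. Let $\Gamma(L,r)$ be the infimum of the ratio over all decoupled relaxations of size at most $r$.

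**Corollary V.1.** Let $1\le L\le(\min\{N,M\}/20)^2$. Then
$$
\frac14\Big(1+\frac{L^{1/4}}{\sqrt{\ln r}}\Big)\le\Gamma(L,r)\le280\Big(1+\frac{L^{1/4}}{\sqrt{\ln r}}\Big).
$$
The lower bound holds for $r\ge2$, and the upper bound for $r\ge16\max\{N,M\}^{14}$.

*Proof:* Write $a=L^{1/4}/\sqrt{\ln r}$ and $K=\lfloor\sqrt L\rfloor\ge\sqrt L/2$. The grid $\{(i/K,j/K)\}$ is separated. By (5),
$$
\Gamma\ge\max\{1,a/(2\sqrt2)\}\ge(1+a)/4 .
$$
For the upper bound, let $d$ be the largest power of two not exceeding $\min\{q,\frac12\log_2r\}$. Both $4q^7$ and $2^d$ are at most $\sqrt r$, so (7) has size at most $r$. Either $d=q\ge\sqrt L$ or $d\ge\frac14\ln r$. Theorem V.1 then gives $\Gamma\le140\sqrt{2+4a^2}\le280(1+a)$. ∎

## VI. Analysis

### A. Frequency Resolution

Let $\Delta_x=\min_{l\ne l'}|x_l-x_{l'}|$, and define $\Delta_y$ likewise. The exactness theorem of [1] assumes $\Delta_x\ge1/\lfloor(N-1)/4\rfloor$ or $\Delta_y\ge1/\lfloor(M-1)/4\rfloor$. The next result limits how far these thresholds can be lowered, even when both are imposed together with (2).

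**Theorem VI.1.** Fix a decoupled relaxation of size $r\ge2$ whose lift is a trigonometric polynomial of degree at most $N$ in $x$ and at most $M$ in $y$. Let $K=\lceil4096\ln r\rceil$, and suppose $N,M\ge21K$. Then there is a separated signal with $K^2$ sources for which
$$
\Delta_x\ge\frac1{4\pi KN},\qquad\Delta_y\ge\frac1{4\pi KM},\qquad
\mathrm{SDP}(\mathbf X)\le\tfrac12\|\mathbf X\|_{\mathcal A}.
$$

The proof is in Appendix C. On large square arrays, adding constraints of polynomial total size to (3) can therefore improve its separation threshold by at most a factor $O(\ln N)$.

### B. Computational Complexity

Table I collects the bounds for $9\le L\le(\min\{N,M\}/20)^2$ and $N,M>60$. In this range the ratio of D-ANM is within a factor $O(\sqrt{\ln r})$ of the best decoupled relaxation of size $r$. Thus (3) is close to optimal among decoupled programs of polynomial size.

**Table I. Ratio on separated signals with at most $L$ sources**

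| Relaxation | Size | Ratio |
|---|---|---|
| D-ANM (3) | $N+M$ | at most $70L^{1/4}$ |
| Best decoupled | $r\ge16\max\{N,M\}^{14}$ | $\Theta(1+L^{1/4}/\sqrt{\ln r})$ |
| Any analytic decoupled | arbitrary | greater than 1 |
| Coupled (Appendix A) | polynomial in $NM$ | 1 |

## VII. Conclusion

The exactness of D-ANM cannot be extended to all signals separated in the plane by adding constraints or analytic decoupled variables. Nine sources already prevent it when $N,M>60$. In the range of Corollary V.1, the best possible ratio has order $1+L^{1/4}/\sqrt{\ln r}$, and a linear program attains it. We have not determined whether nine is the smallest such number, or whether analyticity can be removed from Theorem IV.1. The numerical constants have not been optimized.

## Appendix A. Proof of Proposition III.1

We use shifted copies of a Hankel-type LMI with a common diagonal block. A single LMI of this kind appears in [19].

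Let $N_0=\lceil N/5\rceil$, $M_0=\lceil M/5\rceil$ and $B=\{0,\dots,N_0-1\}\times\{0,\dots,M_0-1\}$. Any sum of five points of $B$ is a valid array index. Define the unit vector
$$
\boldsymbol\phi(\mathbf f)=|B|^{-1}\big(\mathbf A(\mathbf f)_{u+u'}\big)_{(u,u')\in B^2}.
$$
For $b\in B$, let $\mathbf H_b(\mathbf X)$ have entry $|B|^{-2}\mathbf X_{u+u'+v+v'+b}$ in row $(u,u')$ and column $(v,v')$. Then $\mathbf H_b(\mathbf A(\mathbf f))=\mathbf A(\mathbf f)_b\,\boldsymbol\phi(\mathbf f)\boldsymbol\phi(\mathbf f)^{\mathrm T}$. Hence
$$
\min\ \operatorname{tr}\mathbf P\quad\text{s.t.}\quad
\begin{pmatrix}\mathbf P&\mathbf H_b(\mathbf X)\\ \mathbf H_b(\mathbf X)^{\mathrm H}&\overline{\mathbf P}\end{pmatrix}\succeq0\quad(b\in B) \tag{8}
$$
is a relaxation of size $2|B|^3$, with lift $\mathbf P=\boldsymbol\phi(\mathbf f)\boldsymbol\phi(\mathbf f)^{\mathrm H}$. It suffices to show that $\operatorname{tr}\mathbf P\ge\sum_l|s_l|$ whenever $\mathbf X$ is separated and $\mathbf P$ is feasible.

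Let $\boldsymbol\Phi$ have columns $\boldsymbol\phi(\mathbf f_l)$, and let $\mathbf G=\boldsymbol\Phi^{\mathrm H}\boldsymbol\Phi$. Put
$$
\rho_{ll'}=D_{N_0}(x_l-x_{l'})D_{M_0}(y_l-y_{l'}).
$$
Then $|G_{ll'}|=\rho_{ll'}^2$. By (2) and (6), $\rho_{ll'}\le1/8$ for $l\ne l'$.

Fix $l$, and represent the differences $\mathbf f_{l'}-\mathbf f_l$ in $[-1/2,1/2)^2$. Tile the plane by half-open rectangles with sides $20/N$ and $20/M$, one of them centered at the origin. Each rectangle contains at most one difference, so (6) gives
$$
\sum_{l'\ne l}|G_{ll'}|\le\Big(1+2\sum_{i\ge1}\frac1{16(2i-1)^2}\Big)^2-1
=\Big(1+\frac{\pi^2}{64}\Big)^2-1<\frac13. \tag{9}
$$
In particular, $\boldsymbol\Phi$ has full column rank. Define
$$
\mathbf Z=\boldsymbol\Phi^\dagger\mathbf P(\boldsymbol\Phi^\dagger)^{\mathrm H},\qquad
\mathbf E=\mathbf Z-\operatorname{diag}(|s_l|),\qquad
\mathbf U_b=\operatorname{diag}\big(\mathbf A(\mathbf f_l)_b\,s_l/|s_l|\big).
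$$
Multiply (8) on the left by $\big(\boldsymbol\Phi^\dagger,\,-\mathbf U_b\overline{\boldsymbol\Phi^\dagger}\big)$ and on the right by its adjoint. The result is $\mathbf E+\mathbf U_b\overline{\mathbf E}\mathbf U_b^{\mathrm H}\succeq0$.

The average $\mathbf Y$ of these matrices over $b$ satisfies $Y_{ll}=2E_{ll}$ and $|Y_{ll'}-E_{ll'}|=\rho_{ll'}|E_{ll'}|$. Since $\mathbf Y\succeq0$, we obtain $E_{ll}\ge0$ and
$$
|E_{ll'}|\le\tfrac87|Y_{ll'}|\le\tfrac87(E_{ll}+E_{l'l'})\qquad(l\ne l').
$$
With (9), this gives $\operatorname{tr}(\mathbf G\mathbf E)\ge(1-\frac{16}{21})\operatorname{tr}\mathbf E\ge0$. Finally, $\boldsymbol\Phi\boldsymbol\Phi^\dagger$ is an orthogonal projection and $\mathbf P\succeq0$. Therefore
$$
\operatorname{tr}\mathbf P\ge\operatorname{tr}(\boldsymbol\Phi\mathbf Z\boldsymbol\Phi^{\mathrm H})
=\sum_l|s_l|+\operatorname{tr}(\mathbf G\mathbf E)\ge\sum_l|s_l|.\qquad∎
$$

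## Appendix B. Proofs of Theorems IV.1 and IV.2

For any relaxation, define the even and odd parts of the lift by
$$
\mathbf v(\mathbf f)=\tfrac12\big(\mathbf w(1,\mathbf f)+\mathbf w(-1,\mathbf f)\big),\qquad
\mathbf o(\mathbf f)=\tfrac12\big(\mathbf w(1,\mathbf f)-\mathbf w(-1,\mathbf f)\big).
$$
Put $\mathbf R(\mathbf f)=\mathcal L(0,\mathbf v(\mathbf f))$ and $\mathbf W(\mathbf f)=\mathcal L(\mathbf A(\mathbf f),\mathbf o(\mathbf f))$. Definition III.1 gives
$$
\mathbf R(\mathbf f)\pm\mathbf W(\mathbf f)\succeq0,\qquad c(\mathbf v(\mathbf f))=1,\qquad c(\mathbf o(\mathbf f))=0. \tag{10}
$$
The kernel of a sum of positive semidefinite matrices is the intersection of their kernels. Hence $\mathbf R\succeq0$ and $\ker\mathbf R\subseteq\ker\mathbf W$.

### A. The Configuration

Assume that the relaxation is analytic and decoupled along $\mathbf b_1,\dots,\mathbf b_k$. Take parameters $\mathbf f_0\in\mathbb R^2$ and $t_{i,u}\in\mathbb R$, for $1\le i\le k$ and $u\in\mathbb Z_{k+1}$. Place sources at
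$$
\mathbf f_a=\mathbf f_0+\sum_{i=1}^kt_{i,a_i}\mathbf b_i,\qquad a\in\mathbb Z_{k+1}^k .
$$
Let $\mathcal D=\{a:\sum_ia_i=0\}$. Set $\varepsilon_a=-1$ on $\mathcal D$ and $\varepsilon_a=1$ elsewhere. Write $\mathbf R_a=\mathbf R(\mathbf f_a)$ and $\mathbf W_a=\mathbf W(\mathbf f_a)$, and define
$$
\mathbf S=\sum_a(\mathbf R_a+\varepsilon_a\mathbf W_a),\qquad\mathbf T=\sum_a\mathbf R_a .
$$
By (10), $0\preceq\mathbf S\preceq2\mathbf T$. Thus $\ker\mathbf T\subseteq\ker\mathbf S$ for all parameters.

The matrix $\mathbf R_a$ is a sum of $k$ terms, the $i$th of which does not depend on $a_i$. This gives two identities:
$$
\sum_{e\in\{0,1\}^k}(-1)^{e_1+\dots+e_k}\mathbf R_{a+e}=0, \tag{11}
$$
$$
\mathbf T=(k+1)\sum_{a\in\mathcal D}\mathbf R_a . \tag{12}
$$
In (11), the $i$th term cancels on summing over $e_i$. For (12), each coordinate line in $\mathbb Z_{k+1}^k$ contains exactly one point of $\mathcal D$.

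### B. Small Configurations

**Lemma B.1.** On a nonempty open set of parameters, $\ker\mathbf S=\ker\mathbf T$.

*Proof:* Choose $\mathbf f_*$ where $\mathbf R$ has maximal rank. The rank is constant near $\mathbf f_*$, so $\mathbf R^\dagger$ and $\mathbf F=\mathbf W\mathbf R^\dagger$ are continuous there. Since $\ker\mathbf R\subseteq\ker\mathbf W$, we have $\mathbf W=\mathbf F\mathbf R$.

Let $\beta$ bound $\|\mathbf R\|$ and $\|\mathbf R^\dagger\|$ on a neighborhood $U$ of $\mathbf f_*$. Choose $\eta>0$ with
$$
\beta^2(k+1)^k4^{k-1}\eta^2<1 .
$$
Put $\mathbf F_*=\mathbf F(\mathbf f_*)$, and shrink $U$ to an open neighborhood on which $\|\mathbf F-\mathbf F_*\|\le\eta$. The parameters for which every $\mathbf f_a$ lies in $U$ form a nonempty open set.

For such parameters, let $\mathbf S\boldsymbol\xi=0$. Put $\boldsymbol\zeta_a=\mathbf R_a\boldsymbol\xi$ and $\mu=\max_a\|\boldsymbol\zeta_a\|$. Each summand of $\mathbf S$ annihilates $\boldsymbol\xi$, so $(\mathbf I+\varepsilon_a\mathbf F(\mathbf f_a))\boldsymbol\zeta_a=0$. Consequently,
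$$
\|(\mathbf I+\varepsilon_a\mathbf F_*)\boldsymbol\zeta_a\|\le\eta\mu. \tag{13}
$$

Fix $a\in\mathcal D$. For nonzero $e\in\{0,1\}^k$, the coordinate sum of $a+e$ lies in $\{1,\dots,k\}$, so $\varepsilon_{a+e}=1$. By (11), $\boldsymbol\zeta_a$ is a signed sum of these $2^k-1$ vectors $\boldsymbol\zeta_{a+e}$. Thus (13) yields
$$
\|(\mathbf I+\mathbf F_*)\boldsymbol\zeta_a\|\le(2^k-1)\eta\mu,\qquad
\|(\mathbf I-\mathbf F_*)\boldsymbol\zeta_a\|\le\eta\mu .
$$
Adding the two bounds gives $\|\boldsymbol\zeta_a\|\le2^{k-1}\eta\mu$ for $a\in\mathcal D$. Now use $\mathbf R_a^2\preceq\beta\mathbf R_a$, identity (12), and $|\mathcal D|=(k+1)^{k-1}$:
$$
\mu^2\le\beta\,\boldsymbol\xi^{\mathrm H}\mathbf T\boldsymbol\xi
=\beta(k+1)\sum_{a\in\mathcal D}\boldsymbol\zeta_a^{\mathrm H}\mathbf R_a^\dagger\boldsymbol\zeta_a
\le\beta^2(k+1)^k4^{k-1}\eta^2\mu^2 .
$$
By the choice of $\eta$, we have $\mu=0$. Hence $\mathbf T\boldsymbol\xi=0$. ∎

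### C. Analytic Continuation

The entries of $\mathbf S$ and $\mathbf T$ are real-analytic on the whole parameter space. Each matrix has its maximal rank outside the zero set of a nonzero analytic minor, and such a zero set has measure zero. (An identically zero matrix has constant rank.)

The open set of Lemma B.1 therefore contains a point where both ranks are maximal. So the two maximal ranks are equal, and $\ker\mathbf S=\ker\mathbf T$ for almost all parameters.

Fix such parameters and any amplitudes $s_a$ with $\varepsilon_as_a>0$. Let $\mathbf X=\sum_as_a\mathbf A(\mathbf f_a)$. The matrix
$$
\mathbf S'=\sum_a|s_a|(\mathbf R_a+\varepsilon_a\mathbf W_a)
$$
is positive semidefinite and has kernel $\ker\mathbf S=\ker\mathbf T$. Hence $\mathbf S'\succeq\delta\mathbf T$ for some $\delta>0$. The vector
$$
\mathbf w'=\sum_a|s_a|\,\mathbf w(\varepsilon_a,\mathbf f_a)-\delta\sum_a\mathbf v(\mathbf f_a)
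$$
satisfies $\mathcal L(\mathbf X,\mathbf w')=\mathbf S'-\delta\mathbf T\succeq0$. Therefore
$$
\mathrm{SDP}(\mathbf X)\le\sum_a|s_a|-\delta(k+1)^k<\sum_a|s_a|. \tag{14}
$$

### D. Completion of the Proofs

For $a\ne a'$, the difference $\mathbf f_a-\mathbf f_{a'}$ is a nonzero linear function of the parameters. We can thus fix a configuration, depending only on the directions, whose points are distinct modulo $\mathbb Z^2$. Once $N$ and $M$ are large enough, it and all nearby configurations are separated. Almost all of them satisfy (14). With Proposition III.1, this proves Theorem IV.2.

For Theorem IV.1, take $k=2$, $\mathbf b_1=(0,1)$ and $\mathbf b_2=(1,0)$. The configurations are exactly the $3\times3$ grids, and $\mathcal D$ becomes the diagonal after relabeling one coordinate. Thus (14) gives (4).

If $N,M>60$, all grids near $\{0,\frac13,\frac23\}^2$ satisfy (2) strictly. Choose one for which (4) holds. Since
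$$
\mathrm{SDP}(\mathbf X')\le\mathrm{SDP}(\mathbf X)+\|\mathbf X'-\mathbf X\|_{\mathcal A},
$$
the strict inequality persists under small independent movements of the nine sources. These can make all coordinates distinct. ∎

## Appendix C. Proofs of Theorems IV.3 and VI.1

We keep the notation of (10). We use the following inequality [17, Theorem 4.6.1]. For Hermitian matrices $\mathbf B_l$ of order at most $r$ and independent uniform signs $\varepsilon_l$,
$$
\mathbb E\,\lambda_{\max}\Big(\sum_l\varepsilon_l\mathbf B_l\Big)\le\Big(2\ln r\,\Big\|\sum_l\mathbf B_l^2\Big\|\Big)^{1/2}. \tag{15}
$$

**Lemma C.1.** Let $\mathbf f_{ij}$, $0\le i,j<K$, be frequencies. Let $\mathbf v_{ij}=\mathbf v_i+\mathbf v'_j$ satisfy $c(\mathbf v_{ij})=1$, and put $\mathbf R_{ij}=\mathcal L(0,\mathbf v_{ij})$. Suppose that $\kappa>0$ and $\kappa\mathbf R_{ij}\pm\mathbf W(\mathbf f_{ij})\succeq0$ for all $i,j$. Then, for some signs,
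$$
\mathrm{SDP}\Big(\sum_{i,j}\varepsilon_{ij}\mathbf A(\mathbf f_{ij})\Big)\le2\kappa K^{3/2}\sqrt{\ln r}.
$$

*Proof:* Let $\mathbf T=\sum_{i,j}\mathbf R_{ij}$. Average the identity $\mathbf R_{ij}+\mathbf R_{i'j'}=\mathbf R_{ij'}+\mathbf R_{i'j}$ over $(i',j')$. All terms are positive semidefinite, so
$$
\mathbf R_{ij}\preceq\frac1K\sum_{j'}\mathbf R_{ij'}+\frac1K\sum_{i'}\mathbf R_{i'j}\preceq\frac2K\mathbf T .
$$
Every $\mathbf R_{ij}$ and $\mathbf W(\mathbf f_{ij})$ vanishes on $\ker\mathbf T$. Restrict to the range of $\mathbf T$ and multiply on both sides by $\mathbf T^{-1/2}$. Denote the resulting matrices by $\hat{\mathbf R}_{ij}$ and $\hat{\mathbf W}_{ij}$. Then $\sum_{i,j}\hat{\mathbf R}_{ij}=\mathbf I$ and $\|\hat{\mathbf R}_{ij}\|\le2/K$.

The hypothesis gives $\hat{\mathbf W}_{ij}=\kappa\hat{\mathbf R}_{ij}^{1/2}\mathbf C_{ij}\hat{\mathbf R}_{ij}^{1/2}$ for a Hermitian contraction $\mathbf C_{ij}$. Hence
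$$
\hat{\mathbf W}_{ij}^2\preceq\frac{2\kappa^2}K\hat{\mathbf R}_{ij},\qquad
\Big\|\sum_{i,j}\hat{\mathbf W}_{ij}^2\Big\|\le\frac{2\kappa^2}K .
$$
Apply (15) to $-\hat{\mathbf W}_{ij}$, and set $\lambda=2\kappa\sqrt{(\ln r)/K}$. For some signs,
$$
\lambda\mathbf T+\sum_{i,j}\varepsilon_{ij}\mathbf W(\mathbf f_{ij})\succeq0 .
$$
Thus $\lambda\sum_{i,j}\mathbf v_{ij}+\sum_{i,j}\varepsilon_{ij}\mathbf o(\mathbf f_{ij})$ is feasible for the signal. Its cost is $\lambda K^2$. ∎

Theorem IV.3 follows by taking $\mathbf f_{ij}=(x_i,y_j)$, $\mathbf v_{ij}=\mathbf v(\mathbf f_{ij})$ and $\kappa=1$. For Theorem VI.1, we move the sources off the grid using the next lemma.

**Lemma C.2.** There is a probability measure $\nu_N$ on the circle with the following property. For every nonnegative trigonometric polynomial $P$ of degree at most $N$, every $x$, and every $0\le h\le h_N:=1/(4\pi N)$,
$$
P(x+h)\le4\int P(x+t)\,d\nu_N(t).
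$$

*Proof:* Let $\mathcal K_n=nD_n^2$ be the Fejér kernel, which has integral 1. The Fourier coefficients of $2\mathcal K_{2N}-\mathcal K_N$ equal 1 up to degree $N$. Since $P$ and $\mathcal K_N$ are nonnegative,
$$
P(x+h)\le2\int P(x+t)\mathcal K_{2N}(t-h)\,dt\le2\int P(x+t)\psi(t)\,dt,
$$
where
$$
\psi(t)=\mathcal K_{2N}(t)+\int_0^{h_N}|\mathcal K'_{2N}(t-u)|\,du .
$$
Bernstein's inequality in $L^1$ gives $\|\mathcal K'_{2N}\|_1\le4\pi N$. Hence $1\le\int\psi\le2$. Let $\nu_N$ have density $\psi/\int\psi$. ∎

To prove Theorem VI.1, take
$$
\mathbf f_{ij}=\Big(\frac{i+jh_N}K,\ \frac{j+ih_M}K\Big),\qquad0\le i,j<K .
$$
Sources with different $i$ have $x$-distance at least $1/K-h_N\ge20/N$. Sources with different $j$ have $y$-distance at least $20/M$. So the configuration is separated. It also satisfies $\Delta_x\ge h_N/K$ and $\Delta_y\ge h_M/K$.

Define
$$
\mathbf v_{ij}=\iint\mathbf v(i/K+t,\ j/K+t')\,d\nu_N(t)\,d\nu_M(t').
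$$
These vectors are additive in $(i,j)$ and have cost 1. For each $\boldsymbol\xi$, apply Lemma C.2 to $\boldsymbol\xi^{\mathrm H}\mathbf R(x,y)\boldsymbol\xi$ in one variable and then in the other. This gives $\mathbf R(\mathbf f_{ij})\preceq16\,\mathcal L(0,\mathbf v_{ij})$.

Lemma C.1 now applies with $\kappa=16$. It yields a signal with
$$
\mathrm{SDP}(\mathbf X)\le32K^{3/2}\sqrt{\ln r}\le K^2/2,
$$
while $\|\mathbf X\|_{\mathcal A}=K^2$ by Proposition III.1. ∎

## Appendix D. Proof of Theorem V.1

### A. Localization

Assign each source $l$ to a cell $(i_l,j_l)$, where $i_l/n$ is a node nearest to $x_l$ and $j_l/m$ is a node nearest to $y_l$.

**Lemma D.1.** For a separated signal these cells are distinct, and
$$
\sum_l|z_{i_lj_l}|\ge\tfrac1{20}\|\mathbf X\|_{\mathcal A}.
$$

*Proof:* We have $D_n(t)\ge2/\pi$ for $|t|\le1/(2n)$. Hence $\theta_{i_l}(x_l)\theta'_{j_l}(y_l)\ge16/\pi^4$.

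For $l'\ne l$, condition (2) implies $|x_l-i_{l'}/n|\ge9.5/n$ or $|y_l-j_{l'}/m|\ge9.5/m$. So the cells are distinct. By (6), the sum of $\theta_i(x_l)$ over nodes at distance at least $9.5/n$ from $x_l$ is at most
$$
2\sum_{u\ge0}\frac1{4(9.5+u)^2}\le\frac1{18}.
$$
The same bound holds in $y$. Since both families of kernels sum to 1,
$$
\sum_{l'\ne l}\theta_{i_{l'}}(x_l)\theta'_{j_{l'}}(y_l)\le\frac19 .
$$
The triangle inequality now gives
$$
\sum_l|z_{i_lj_l}|\ge\Big(\frac{16}{\pi^4}-\frac19\Big)\sum_l|s_l|\ge\frac1{20}\|\mathbf X\|_{\mathcal A}.\qquad∎
$$

Let $\Omega_1$ be the set of occupied cells in rows that contain at most $\sqrt L$ occupied cells. Let $\Omega_2$ be the remaining occupied cells. Fewer than $\sqrt L$ rows meet $\Omega_2$. Thus $\Omega_1$ has at most $\sqrt L$ cells in each row, and $\Omega_2$ has at most $\sqrt L$ cells in each column.

We also use the fourth-moment bound. If the $g_j$ are four-wise independent uniform signs and $Z=\sum_jg_ju_j$ with $u_j\in\mathbb C$, then $\mathbb E|Z|^2=\|\mathbf u\|_2^2$ and $\mathbb E|Z|^4\le3\|\mathbf u\|_2^4$. Hölder's inequality gives
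$$
\mathbb E|Z|\ge\|\mathbf u\|_2/\sqrt3. \tag{16}
$$

### B. The Linear Program

**Lemma D.2.** Let $\mathbf u\in\mathbb R^q$, let $J$ be an index set with $|J|\le\sqrt L$, and put $\Lambda=\sqrt{3(1+\sqrt L/d)}$. Then
$$
\max_{\mathbf e\in\mathcal E}\sum_je_ju_j\ge\Lambda^{-1}\sum_{j\in J}|u_j|.
$$

*Proof:* Choose the polynomials defining $h$ and $g$ independently and uniformly. The values of $h$ are uniform and pairwise independent. Those of $g$ are uniform and four-wise independent. Optimizing over $\tau$ shows that the maximum is at least
$$
\mathbb E\sum_b\Big|\sum_{h(j)=b}g(j)u_j\Big| .
$$
Let $n_b=|J\cap h^{-1}(b)|$. By (16) and the Cauchy–Schwarz inequality in each bucket, this is at least
$$
\frac1{\sqrt3}\sum_{j\in J}|u_j|\;\mathbb E\,n_{h(j)}^{-1/2}.
$$
Pairwise independence gives $\mathbb E\,n_{h(j)}\le1+\sqrt L/d$. Jensen's inequality finishes the proof. ∎

Apply Lemma D.2 to the real and imaginary parts of each row and column of $(z_{ij})$, padded with zeros to length $q$. Every feasible point of (7) satisfies
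$$
t_i\ge\frac1{2\Lambda}\sum_{j:(i,j)\in\Omega_1}|z_{ij}|,\qquad
t'_j\ge\frac1{2\Lambda}\sum_{i:(i,j)\in\Omega_2}|z_{ij}|.
$$
Summing and using Lemma D.1 gives $\mathrm{LP}(\mathbf X)\ge\|\mathbf X\|_{\mathcal A}/(80\Lambda)$. Since $80\sqrt3<140$, the first bound follows.

### C. D-ANM

Let $(\mathbf T_x,\mathbf T_y)$ be optimal in (3). For $|\alpha_i|,|\beta_j|\le1$, put $\mathbf p=\sum_i\overline{\alpha_i}\mathbf p_i$ and $\mathbf q=\sum_j\beta_j\mathbf q_j$. Then $|\mathbf p^{\mathrm H}\mathbf a_N(x)|\le1$ and $|\mathbf q^{\mathrm H}\mathbf a_M(y)|\le1$ everywhere.

By the Vandermonde decomposition, $\mathbf T_x$ is a nonnegative combination of matrices $\mathbf a_N(x)\mathbf a_N^{\mathrm H}(x)$ with total weight $\operatorname{tr}\mathbf T_x/N$. Hence $\mathbf p^{\mathrm H}\mathbf T_x\mathbf p\le\operatorname{tr}\mathbf T_x/N$, and likewise $\mathbf q^{\mathrm H}\mathbf T_y\mathbf q\le\operatorname{tr}\mathbf T_y/M$. The LMI in (3) implies
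$$
\Big|\sum_{i,j}\alpha_i\beta_jz_{ij}\Big|=|\mathbf p^{\mathrm H}\mathbf X\mathbf q|
\le\sqrt{\frac{\operatorname{tr}\mathbf T_x\operatorname{tr}\mathbf T_y}{NM}}\le\mathrm{SDP}_{\mathrm D}(\mathbf X).
$$
Following Littlewood [15], choose the $\beta_j$ as random signs and optimize the $\alpha_i$. By (16),
$$
\sum_i\Big(\sum_j|z_{ij}|^2\Big)^{1/2}\le\sqrt3\,\mathrm{SDP}_{\mathrm D}(\mathbf X).
$$
The same holds with rows and columns exchanged. Applying Cauchy–Schwarz to the rows of $\Omega_1$ and the columns of $\Omega_2$ gives
$$
\sum_l|z_{i_lj_l}|\le2\sqrt3\,L^{1/4}\,\mathrm{SDP}_{\mathrm D}(\mathbf X).
$$
Lemma D.1 and $40\sqrt3<70$ complete the proof. ∎
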